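# SLOW EQUILIBRIUM OF SGD: WEIGHT DECAY AND WAITING AT SADDLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a scale-invariant loss, the SDE model of SGD with learning rate $\eta$ and weight decay $\lambda$ quickly equilibrates inside one basin and stays there for at least $e^{c/\sqrt{\eta\lambda}}$ steps (Li et al., 2024). We find the exact exponent of this lifetime and prove a large deviation principle for the global equilibrium. Both results hold for the SDE and for the discrete algorithm, and both allow manifolds of critical points and degenerate noise. The exponents are not determined by Freidlin–Wentzell barriers and noise levels alone. A trajectory can wait at a saddle with low noise while weight decay shrinks its norm, and then cross a distant barrier with a larger effective learning rate. The negative Hessian eigenvalues of saddles therefore enter at leading exponential order. In every dimension, changing the curvature of a single saddle can move the equilibrium from the global minimum to the worst local minimum.

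## 1 INTRODUCTION

Normalization layers make the batch losses $L_1,\dots,L_K$ of a network invariant under rescaling of the parameter $x\in\mathbb R^d\setminus\{0\}$, $d\ge2$. We study SGD with weight decay,
$$x_{k+1}=(1-\eta\lambda)x_k-\eta\nabla L_{\mathcal B_k}(x_k),\tag{1}$$
where the batches $\mathcal B_k$ are independent and uniform, together with its SDE model
$$\mathrm dX_t=-\eta(\nabla L(X_t)+\lambda X_t)\mathrm dt-\eta\sigma(X_t)\mathrm dB_t.\tag{2}$$
Here $L$ is the average loss and $\sigma=K^{-1/2}(\nabla L_{\mathcal B}-\nabla L)_{\mathcal B=1}^K$.

Li et al. (2020) conjectured that (2) equilibrates in about $1/(\eta\lambda)$ steps. After work by Wang & Wang (2022) and Li et al. (2022), this was established basin by basin by Li et al. (2024). They show that the local equilibrium lasts at least $e^{c/\sqrt{\eta\lambda}}$ steps for some $c>0$, and they describe the eventual state as a Gibbs equilibrium. Their exit estimate treats the norm of the parameter as an arbitrary bounded control. This suggests a question.

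**Question.** *Which histories of its own norm can SGD produce, what does each one cost, and which one does it use to change basins?*

We answer this at the exponential scale $1/\sqrt{\eta\lambda}$.

### 1.1 NOTATIONS AND ASSUMPTIONS

Write $M=\mathbb S^{d-1}$, $\Sigma=\sigma\sigma^\top$ and $h=\operatorname{Tr}\Sigma$. From now on, gradients and Hessians are taken on $M$. Let $\Omega\subset M$ be the critical set of $L$, and put $\varrho(y)=\operatorname{dist}(y,\Omega)$ and $A(y)=\nabla^2L(y)$.

**Assumption 1.1.**

**(i). (Scale invariance)** *Each $L_{\mathcal B}$ is smooth and scale invariant, and $L$ is not constant.*

**(ii). (Regular critical locus)** *$\Omega$ is a finite disjoint union of compact connected submanifolds, and $\ker A(y)=T_y\Omega$ for $y\in\Omega$.*

**(iii). (Controllability)** *$h>0$ on $M$. For $y\in\Omega$, no eigenvector of $A(y)$ is orthogonal to all the vectors $\nabla L_{\mathcal B}(y)$.*

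**Remark 1.2.** Li et al. (2024) require only $C^4$ losses, and impose controllability only on the kernel of $A$ at minima. We need more because we also have to construct transitions. Condition (iii) still allows the rank of $\Sigma$ to be much smaller than $d$.

Assumption 1.1 is in force throughout. Components of $\Omega$ are denoted by $C,C',\dots$. Those consisting of local minima are $\Gamma^1,\dots,\Gamma^m$, and $U^i$ is the open basin of $\Gamma^i$ under gradient flow. All other critical points are called saddles. For $y\in\Omega$, put
$$\mu(y)=\text{the sum of the absolute values of the negative eigenvalues of }A(y).$$
This vanishes at minima and is bounded away from zero on saddles. The letters $c,D$ denote positive constants, and $J,J'$ denote compact intervals in $(0,\infty)$.

### 1.2 WHY SADDLES MATTER

Put $\epsilon=\sqrt{\eta\lambda}$. The effective learning rate is of order $\epsilon$, so climbing a barrier has probability $e^{-\Theta(1/\epsilon)}$. The norm needs about $\epsilon^{-2}$ steps to change. A trajectory at a saddle leaves it at a rate of order $\mu\epsilon$ per step. Staying long enough to change the norm thus has probability $e^{-\Theta(\mu/\epsilon)}$. The two costs have the same order, so one can be traded against the other.

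The closest earlier results are those of Azizian et al. (2024; 2025). Building on Freidlin & Wentzell (2012), they find the long-run distribution and the global convergence time of constant-step SGD with positive definite noise. Their exponents are built from barriers alone. Their setting does not contain ours, since $L+\lambda|x|^2/2$ has no critical point when $L$ is scale invariant. Sadrtdinov et al. (2025) describe stationary laws of (2) when $\operatorname{Tr}\Sigma$ is constant, which removes the feedback from the position to the norm. Budhiraja & Zoubouloglou (2024) treat slow–fast systems with vanishing fast noise, assuming that the fast motion has a unique, stable equilibrium.

The rate $\mu$ itself is classical, going back to Kifer (1981). It appears in expansions of the Donsker–Varadhan functional (Di Gesù & Mariani, 2017; Landim et al., 2025), but at a different scale from the barriers. It is also known that self-interaction can shorten exit times (Chaudru de Raynal et al., 2021). Our contribution is to show that normalization and weight decay put $\mu$ and the barriers into one variational problem, and to prove matching bounds for it.

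## 2 STATEMENT OF MAIN RESULTS

### 2.1 PRELIMINARIES ON THE TWO MODELS

We use a rescaled form of the polar coordinates of Li et al. (2020):
$$Z=(Y,\beta),\qquad Y=x/|x|,\qquad \beta=\sqrt{\lambda/\eta}\,|x|^2 .$$
The effective learning rate is $\epsilon/\beta$, so $\beta$ acts as an inverse temperature. With $g=\nabla L_{\mathcal B}(Y)\perp Y$, one step of (1) is
$$Y'=\frac{(1-\epsilon^2)Y-\epsilon g/\beta}{|(1-\epsilon^2)Y-\epsilon g/\beta|},\qquad \beta'=(1-\epsilon^2)^2\beta+\frac{\epsilon^2|g|^2}{\beta}.\tag{3}$$
By Itô's formula, (2) has generator $-\frac\epsilon\beta\nabla L\cdot\nabla+\epsilon^2\mathcal D$, where
$$\mathcal DF=\frac1{2\beta^2}\operatorname{Tr}(\Sigma\nabla^2F)+\frac{h-2\beta^2}{\beta}\,\partial_\beta F.\tag{4}$$

Every statement below applies to both models. Time is denoted by $k$, an integer for (1) and a real number for (2). Estimates are asserted for all sufficiently small $\epsilon$, once the other parameters are fixed. An event is *negligible* if its probability is at most $e^{-c/\epsilon^2}$.

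Put $\hat h=h+|\nabla L|^2$ for (1) and $\hat h=h$ for (2). Let $\bar\beta=\max_{\mathcal B,y}|\nabla L_{\mathcal B}(y)|$, so that $\hat h\le\bar\beta^2$.

**Lemma 2.1.** *For every $J$, statements (a) and (b) hold uniformly over $Z_0\in M\times J$.*

*(a) There are $J'\supset J$ and $c>0$ such that, outside a negligible event, $\beta_k\in J'$ for all $k\le e^{c/\epsilon^2}$.*

*(b) Given $T,\delta>0$, outside a negligible event we have, for all $t=k\epsilon^2\le T$,*
$$\Big|\beta_k^2-e^{-4t}\beta_0^2-2\int_0^te^{-4(t-s)}\hat h(Y_{s/\epsilon^2})\,\mathrm ds\Big|\le\delta,$$
*where times are rounded down for (1).*

*(c) Stationary laws exist. There is one interval $J$ such that $\{\beta\notin J\}$ is negligible under all of them.*

### 2.2 TRANSITION COSTS

Consider the control system
$$\dot\gamma=f(\gamma,u):=-\nabla L(\gamma)-\sigma(\gamma)u,\qquad u\in\mathbb R^K,\tag{5}$$
with cost $\int\ell(u)\,\mathrm dt$. For (2), $\ell(u)=|u|^2/2$. For (1), put $p_{\mathcal B}=1/K+u_{\mathcal B}/\sqrt K$. Then $\ell(u)=\sum p_{\mathcal B}\log(Kp_{\mathcal B})$ if $p$ is a probability vector, and $\ell(u)=\infty$ otherwise.

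Let $V(C,y)\in[0,\infty]$ be the infimum of the numbers $a$ such that every neighborhood of $y$ can be reached from $C$, in finite time, at cost at most $a$. This is the usual quasipotential at a frozen temperature.

**Lemma 2.2.** *There are $r_0,D_0>0$ for which the following hold.*

*(a) Let $0<r\le r_0$. Any point within distance $r$ of $C$ can be steered to any other such point at cost at most $D_0r^2$, in a time bounded in terms of $r$.*

*(b) $V(C,\cdot)$ is lower semicontinuous and takes a constant value $V(C,C')$ on each $C'$. Moreover $V(C,y)\le V(C,C')+V(C',y)$, and $V(C,\cdot)\ge V(C,\Gamma^j)$ on $U^j$.*

*(c) $V(\Gamma^i,y)>0$ for $y\notin\Gamma^i$.*

Both lemmas are proved in Appendix A. Now define
$$b_i=\min_{\Gamma^i}\sqrt{h/2},\qquad \kappa_C(\beta)=\inf\Big\{\frac{\mu(y)}{2\beta^2-h(y)}:\ y\in C,\ h(y)<2\beta^2\Big\},\tag{6}$$
with $\inf\emptyset=\infty$. The nonincreasing function $\kappa_C$ is the price, per unit of $\beta$, of lowering $\beta$ by waiting on $C$. On $\Gamma^i$ it is zero above $b_i$ and infinite below $b_i$.

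**Definition 2.3.** *An itinerary from $\Gamma^i$ is a sequence $(C_l,\beta^{l})_{l=0}^n$, $n\ge0$, with $(C_0,\beta^0)=(\Gamma^i,b_i)$ and levels $\beta^0\ge\dots\ge\beta^n>0$. (Here superscripts are indices.) Its cost is*
$$\sum_{l=1}^n\Big[\beta^{l-1}V(C_{l-1},C_l)+\int_{\beta^l}^{\beta^{l-1}}\kappa_{C_l}(\beta)\,\mathrm d\beta\Big].$$
*Let $W_i(y)$ be the infimum, over all itineraries, of the cost plus $\beta^nV(C_n,y)$. Let $W_{ij}$ be the value of $W_i$ on $\Gamma^j$.*

An itinerary of finite cost never goes below $b_*=\min_\Omega\sqrt{h/2}$. Hence
$$b_*V(\Gamma^i,y)\le W_i(y)\le b_iV(\Gamma^i,y).\tag{7}$$
Grouping itineraries by their last component writes $W_i$ as a finite minimum of continuous nondecreasing functions of the $V(C,\cdot)$. So $W_i$ is lower semicontinuous, and $W_i\ge W_{ij}$ on $U^j$.

### 2.3 MAIN RESULTS

**Theorem 2.4 (Lifetime).** *Fix $Y_0\in U^i$ and let $\beta_0\in J$. Let $\mathcal O\ne\emptyset$ be an open set containing every $\Gamma^j$ with $j\neq i$. Suppose that $\overline{\mathcal O}$ meets neither $\Gamma^i$ nor the forward gradient flow orbit of $Y_0$. Then the time $\tau$ at which $Y$ first enters $\mathcal O$ satisfies, as $\epsilon\to0$,*
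$$\mathbb P(\tau>e^{a/\epsilon})\to1\ \text{ if }a<\inf_{\overline{\mathcal O}}W_i,\qquad \mathbb P(\tau<e^{a/\epsilon})\to1\ \text{ if }a>\inf_{\mathcal O}W_i .$$

**Corollary 2.5.** *(a) Let $m\ge2$, $Y_0\in U^i$, and let $\tau$ be the time needed to reach a small fixed neighborhood of the other minima. Then $\epsilon\log\tau\to\min_{j\ne i}W_{ij}$ in probability.*

*(b) Let $Y_0\in\Gamma^i$, and let $\tau$ be the exit time from the closed $r$-neighborhood of $\Gamma^i$. For all small $r$ outside a countable set, $\epsilon\log\tau$ converges in probability to*
$$b_i\inf\{V(\Gamma^i,y):\operatorname{dist}(y,\Gamma^i)\ge r\}.$$

Part (b) is the sharp form of Li et al. (2024, Proposition 4.2). It shows that the temperature of escape is set by the quietest point of $\Gamma^i$, wherever the escape takes place.

Let $\mathcal T_i$ be the least total weight of a spanning tree on $\{1,\dots,m\}$ directed toward $i$, where the edge $j\to l$ has weight $W_{jl}$. Put $E_i=\mathcal T_i-\min_j\mathcal T_j$.

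**Theorem 2.6 (Global equilibrium).** *Suppose $V(\Gamma^i,\Gamma^j)<\infty$ for all $i,j$. Let $\pi_\epsilon$ be any stationary laws, and put $I=\min_i(E_i+W_i)$. For closed $\mathcal A\subset M$ and open $\mathcal O\subset M$,*
$$\limsup_{\epsilon\to0}\epsilon\log\pi_\epsilon(Y\in\mathcal A)\le-\inf_{\mathcal A}I,\qquad \liminf_{\epsilon\to0}\epsilon\log\pi_\epsilon(Y\in\mathcal O)\ge-\inf_{\mathcal O}I .$$
*In particular, $Y$ concentrates on the union of those $\Gamma^i$ for which $E_i=0$.*

If $h$ is constant on $\Omega$, then (7) reduces these results to the Freidlin–Wentzell formulas. In general they behave differently.

**Theorem 2.7 (One saddle can decide the equilibrium).** *For every $d\ge2$ there are two families of batch losses satisfying the hypotheses of Theorem 2.6, with the same noise $(L_{\mathcal B}-L)_{\mathcal B}$, the same critical points and the same critical values. Their mean losses agree near every critical point except one saddle, and can be taken arbitrarily close in $C^1$. There are three local minima. As $\epsilon\to0$, the stationary laws concentrate on the lowest minimum for the first family, and on the highest minimum for the second.*

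## 3 UPPER BOUND ON TRANSITION PROBABILITIES

We use exponential test functions with a corrector, in the spirit of Feng & Kurtz (2006). For smooth $F$, put
$$\Lambda_\epsilon F(z)=\log\mathbb E_z e^{(F(Z_1)-F(z))/\epsilon}$$
for (1). For (2), let $\Lambda_\epsilon F$ be $e^{-F/\epsilon}$ times the generator applied to $e^{F/\epsilon}$. In both cases, if $\Lambda_\epsilon F\le\epsilon\delta$ on a region, where $\delta\in\mathbb R$, then
$$\exp\big((F(Z_k)-\delta\epsilon^2k)/\epsilon\big)\tag{8}$$
is a supermartingale until $Z$ leaves that region.

The next proposition is the main technical step. It is proved in Appendix B.

**Proposition 3.1.** *Let $0<\theta<1$. For each $C$, let $w_C$ be a smooth function near $J$, and suppose that near $J$*
$$w_{C'}(\beta)-w_C(\beta)\le\theta\beta V(C,C')\quad\text{for all }C,C'.\tag{9}$$
*Let $\mathcal A$ be closed, possibly empty, and let $a<\min_C\inf_{\mathcal A\times J}[w_C(\beta)+\beta V(C,y)]$. For every $\delta>0$ there are $c>0$ and a smooth function $F$, defined near $M\times J$ and independent of $\epsilon$, such that for $\beta\in J$:*

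*(i) $F(y,\beta)\le w_C(\beta)+D_0\beta\operatorname{dist}(y,C)^2+\delta$ whenever $\operatorname{dist}(y,C)\le r_0$;*

*(ii) $F(y,\beta)\ge a$ for $y\in\mathcal A$;*

*(iii) if $\bar y\in C$ is a critical point nearest to $y$, then*
$$\Lambda_\epsilon F(y,\beta)\le-c\varrho(y)^2+\epsilon\Big(\frac{(h(\bar y)-2\beta^2)w_C'(\beta)-\mu(\bar y)}{\beta}+\delta\Big).$$

For small $r$, define the disjoint sets
$$G_r^i=\{(y,\beta):\operatorname{dist}(y,\Gamma^i)<r,\ b_i-r<\beta<\bar\beta\},\qquad G_r=\textstyle\bigcup_iG^i_r .$$

**Proposition 3.2.** *Let $\mathcal A$ be closed and $a<\inf_{\mathcal A}W_i$. For all small $r$, every $T$, and uniformly in $z\in G_r^i$,*
$$\mathbb P_z(Y_k\in\mathcal A\text{ for some }k\le T/\epsilon^2)\le e^{-a/\epsilon}.$$

*Proof.* We may assume $a\ge0$. Choose $a<a_1<a_2<\inf_{\mathcal A}W_i$. Let $v_C(\beta)$ be the infimum of the costs of itineraries with $C_n=C$ and $\beta^n\le\beta$, truncated from above at $a_2$. This function is nonincreasing, and $v_{\Gamma^i}=0$ on $[b_i,\infty)$. Appending one step to an itinerary gives
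$$v_{C'}(\beta)\le v_C(\beta)+\beta V(C,C'),\qquad v_C(\beta)-v_C(\beta')\le\kappa_C(\beta)(\beta'-\beta)\quad(\beta<\beta').$$
Also $v_C(\beta)+\beta V(C,y)\ge a_2$ for $y\in\mathcal A$.

Take $\theta<1$ with $\theta^2a_2>a_1$, and a smooth probability density $\psi$ supported in $[\theta^{-1/2},\theta^{-1}]$. Put
$$w_C(\beta)=\theta^2\int v_C(s\beta)\psi(s)\,\mathrm ds .$$
These functions are smooth and satisfy (9). We have $w_{\Gamma^i}=0$ on $[\theta^{1/2}b_i,\infty)$, and $w_C+\beta V(C,\cdot)\ge\theta^2a_2$ on $\mathcal A$. Since $\kappa_C$ is nonincreasing, $0\le-w_C'\le\kappa_C$. By (6), this gives $(h-2\beta^2)w_C'\le\mu$ on $C$.

Apply Proposition 3.1 at level $a_1$, on the interval $J'$ that Lemma 2.1(a) assigns to $[b_i/2,\bar\beta]$. Then $\Lambda_\epsilon F\le\epsilon\delta$ on $M\times J'$, and $F\le D_0\bar\beta r^2+\delta$ on $G^i_r$ for small $r$. By optional stopping in (8), the probability is at most
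$$\exp\big(-(a_1-D_0\bar\beta r^2-\delta-\delta T)/\epsilon\big)+e^{-c/\epsilon^2}.$$
Take $r$ small independently of $T$, and then take $\delta$ small. $\square$

The same test functions show that trajectories return to $G_r$. Write $N=\lfloor T/\epsilon^2\rfloor$.

**Lemma 3.3.** *Fix $J$ and a small $r$. There is $r'>0$ such that, for each sufficiently large $T$ and some $c>0$, the following hold uniformly in $z=(y,\beta)\in M\times J$.*

*(a) If $\operatorname{dist}(y,\Gamma^j)\le r'$, then with probability at least $1-e^{-c/\epsilon}$, $Y$ stays within $r$ of $\Gamma^j$ up to time $N$, and $Z_k\in G_r^j$ for $N/2\le k\le N$.*

*(b) $\mathbb P_z(Z_N\notin G_r)\le e^{-c/\epsilon}$.*

*(c) For every $a$ there is $n$ with $\mathbb P_z(Z_{lN}\notin G_r\text{ for }l=1,\dots,n)\le e^{-a/\epsilon}$.*

*Proof.* (a) Fix $r_1<r$. Apply Proposition 3.1 on $J'$, with $\mathcal A=\{\operatorname{dist}(\cdot,\Gamma^j)\ge r_1\}$ and the constants
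$$w_C=\tfrac12(\min J')\min\{V(\Gamma^j,C),1\}.$$
By Lemma 2.2, (9) holds with $\theta=2/3$, and we may take $a>0$. As in the last proof, if $r'$ is small then, for any fixed $T$, $Y$ avoids $\mathcal A$ up to time $N$ with probability at least $1-e^{-c/\epsilon}$.

Outside $\mathcal A$ we have $2b_j^2-Dr_1\le\hat h\le\bar\beta^2$. So for small $r_1$ and large $T$, Lemma 2.1(b) gives $b_j-r<\beta_k<\bar\beta$ for $N/2\le k\le N$.

(b) Take $r'$ from (a) applied to $J'$. Apply Proposition 3.1 on $J'$ with $w_C=0$ and small $\delta$. If $y$ is at distance at least $r'$ from all minima, then either $\varrho(y)\ge r'$ or $\bar y$ is a saddle. In both cases $\Lambda_\epsilon F\le-c\epsilon$. By (8), the probability of staying in this region up to time $N/2$ is at most $e^{(D-cT)/\epsilon}$, plus a negligible term. Now apply (a) at the exit time.

(c) Apply (b) on $J'$ repeatedly, using Lemma 2.1(a). $\square$

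## 4 LOWER BOUND AND PROOFS OF THE MAIN THEOREMS

An itinerary is realized by two kinds of moves. The following lemmas are proved in Appendix C.

**Lemma 4.1 (Traveling).** *Given $J,S,\delta$, there is $R$ with the following property. Suppose a control of duration at most $S$ and cost $a\le S$ steers $y$ to $x$, and let $\beta\in J$. Then for some integer $n=O(1/\epsilon)$,*
$$\mathbb P_{(y,\beta)}(|Y_n-x|\le R\sqrt\epsilon)\ge e^{-(\beta a+\delta)/\epsilon},$$
*and $\beta_n=\beta+O(\epsilon)$ surely. These estimates are uniform in $y$, $\beta$ and the control.*

**Lemma 4.2 (Waiting).** *Fix $x\in\Omega$ and $J,R,T,\delta$. Let $|Y_0-x|\le R\sqrt\epsilon$, $\beta_0\in J$ and $t\le T$, and let*
$$\frac{\mathrm d\hat\beta}{\mathrm dt}=\frac{h(x)-2\hat\beta^2}{\hat\beta},\qquad\hat\beta(0)=\beta_0.\tag{10}$$
*Uniformly in $Y_0,\beta_0,t$, the event that $|Y_k-x|\le\epsilon^{1/4}$ and $|\beta_k-\hat\beta(k\epsilon^2)|\le\delta$ for all $k\le t/\epsilon^2$ has probability at least*
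$$\exp\Big(-\frac1\epsilon\Big[\int_0^t\frac{\mu(x)}{\hat\beta(s)}\,\mathrm ds+\delta\Big]\Big).$$

**Proposition 4.3.** *The following hold uniformly in $z\in G^i_r$.*

*(a) If $a>W_i(y)$, then for all small $r$ and every neighborhood $\mathcal O$ of $y$ there is $T$ such that $\mathbb P_z(Y_k\in\mathcal O\text{ for some integer }k\le N)\ge e^{-a/\epsilon}$.*

*(b) If $a>W_{ij}$, then for all small $r$ and all large $T$, $\mathbb P_z(Z_N\in G_r^j)\ge e^{-a/\epsilon}$.*

*Proof.* Fix an itinerary whose cost plus $\beta^nV(C_n,y)$ equals some $a_0<a$, and fix a small $s>0$. Cut each nondegenerate interval $[\beta^l+s,\beta^{l-1}+s]$ into pieces $[p,p']$ of length at most $s$. By monotonicity,
$$\kappa_{C_l}(p)(p'-p)\le\int_{p-s}^{p'-s}\kappa_{C_l}.$$
For each piece, choose $x\in C_l$ with $h(x)<2p^2$ and $\mu(x)/(2p^2-h(x))\le\kappa_{C_l}(p)+s$.

Take the pieces in decreasing order. Each defines a stage: travel to $x$ and, if $\beta>p$, wait until the solution of (10) reaches $p$. The waiting time $t$ is bounded. If the wait begins with $\beta\le p'+2\delta$, then (10) gives
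$$\int_0^t\frac{\mu(x)}{\hat\beta}\le\int_p^{p'+2\delta}\frac{\mu(x)\,\mathrm d\beta}{2\beta^2-h(x)}\le(\kappa_{C_l}(p)+s)(p'-p+2\delta).$$
The stage ends with $\beta\le p+\delta+o(1)$. When $\beta^l=\beta^{l-1}$, the stage consists only of traveling to a point of $C_l$.

Add a first stage, which travels to a point of $\Gamma^i$ where $h=2b_i^2$ and waits for the level $b_i+s$. This wait is free because $\mu=0$ there. Add a last stage, which travels to a point in the interior of $\mathcal O$.

By Lemma 2.2(a), all travel can be done with controls of bounded duration. The first control costs at most $D_0r^2$. Each later one costs at most $\delta$ more than the corresponding value of $V$, which is zero within a component.

Multiply the bounds of Lemmas 4.1 and 4.2 using the strong Markov property, and discard the negligible event that $\beta$ leaves $J'$. All stages succeed with probability at least $e^{-a_1/\epsilon}$, where
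$$a_1\le a_0+O(s)+D_0\bar\beta r^2+O_s(\delta).$$
Choosing $s$ and $r$, and then $\delta$, proves (a).

For (b), take $y\in\Gamma^j$ and let $\mathcal O$ be its $r'$-neighborhood, with $r'$ from Lemma 3.3 applied to $J'$. For large $T$, the stages finish before time $N/2$. Then apply Lemma 3.3(a). $\square$

*Proof of Theorem 2.4.* Take $r$ so small that $\mathcal O$ contains the $r$-neighborhoods of the other minima and misses the closed $r$-neighborhood of $\Gamma^i$. For $O(1/\epsilon)$ steps, $Y$ follows the gradient flow, by (15) below with $u=0$. Together with Lemma 3.3(a), this shows that $Z$ reaches $G^i_r$ before time $\tau$ with probability tending to one.

Let $a<a'<\inf_{\overline{\mathcal O}}W_i$. Starting in $G_r^i$, define a cycle to last until the first positive multiple of $N$ at which $Z\in G_r$. By Proposition 3.2 and Lemma 3.3(c), the probability that a cycle visits $\mathcal O$ or lasts longer than $nN$ is at most $2e^{-a'/\epsilon}$. Any other cycle ends in $G^i_r$. A union bound over $\lceil e^{a/\epsilon}\rceil$ cycles proves the first claim.

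Let $a>a'>\inf_{\mathcal O}W_i$. By Lemma 3.3(b), from every state in $M\times J'$ the process is in $G_r$ after $N$ steps with probability at least $1/2$. It is then either in $\mathcal O$ or in $G_r^i$. By Proposition 4.3(a), it therefore visits $\mathcal O$ within $2N$ steps with probability at least $\frac12e^{-a'/\epsilon}$. Iterating, and using Lemma 2.1(a), proves the second claim. $\square$

*Proof of Corollary 2.5.* Part (a) follows because $W_i\ge W_{ij}$ on $U^j$, with equality on $\Gamma^j$.

For (b), let $v(r)$ be the infimum in the statement and let $\mathcal O=\{\operatorname{dist}(\cdot,\Gamma^i)>r\}$. For small $r$, this set contains every other component of $\Omega$. An itinerary of finite cost makes its first move out of $\Gamma^i$ at level $b_i$, so $\inf_{\overline{\mathcal O}}W_i\ge b_iv(r)$. By (7), $\inf_{\mathcal O}W_i\le b_iv(r+)$. Finally, the monotone function $v$ has at most countably many jumps. $\square$

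*Proof of Theorem 2.6.* Fix $\delta>0$, take $r$ small, and then take $T$ large. By Lemmas 2.1(c) and 3.3(b), $\pi_\epsilon(G_r)\to1$.

Let $\mathsf P$ be the first-return kernel of the chain $(Z_{lN})_l$ to $G_r$. Apply Proposition 3.2 to a fixed closed neighborhood of $\Gamma^j$ inside $U^j$. Together with Lemma 3.3(c) and Proposition 4.3(b), it gives
$$e^{-(W_{ij}+\delta)/\epsilon}\le\mathsf P(z,G_r^j)\le e^{-(W_{ij}-\delta)/\epsilon}\qquad(z\in G^i_r,\ i\ne j).$$
The restriction of a stationary law to a set is invariant under the first-return kernel. So the numbers $\pi_\epsilon(G^i_r)$ are positive and form an invariant vector of the stochastic matrix obtained by averaging $\mathsf P(z,G^j_r)$ over $z\in G^i_r$.

By the Markov chain tree theorem (Freidlin & Wentzell, 2012, Chapter 6, Lemma 3.1), the $i$-th entry of this vector is proportional to the sum, over spanning trees directed toward $i$, of the product of the matrix entries along the edges. Hence
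$$|\epsilon\log\pi_\epsilon(G^i_r)+E_i|\le2m\delta.\tag{11}$$

Let $y\in\mathcal O$ and $a>W_i(y)$. Stationarity and Proposition 4.3(a) give
$$(N+1)\,\pi_\epsilon(Y\in\mathcal O)\ge\pi_\epsilon(G^i_r)e^{-a/\epsilon}.$$
With (11), this proves the lower bound.

Now let $a_i<\inf_{\mathcal A}W_i$, and let $a$ be arbitrary. Split the event $\{Y_{nN}\in\mathcal A\}$ for the stationary process according to whether $Z_{lN}\in G_r$ for some $1\le l\le n$. Proposition 3.2 and Lemmas 3.3(c) and 2.1(c) give
$$\pi_\epsilon(Y\in\mathcal A)\le n\sum_i\pi_\epsilon(G^i_r)e^{-a_i/\epsilon}+e^{-a/\epsilon}+e^{-c/\epsilon^2}.$$
With (11), this proves the upper bound. The last assertion follows from (7), Lemma 2.2(c) and the lower semicontinuity of $I$. $\square$

## 5 A SADDLE THAT DECIDES THE EQUILIBRIUM

We now prove Theorem 2.7.

**The landscape.** Let $\hat L(\vartheta)$ be a Morse function on the circle with the following critical points, in cyclic order.

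| point | $\Gamma^1$ | $S$ | $\Gamma^2$ | $S'$ | $\Gamma^3$ | $S''$ |
|---|---|---|---|---|---|---|
| $\hat L$ | 1 | 2 | 0 | 10 | 2 | 100 |

We use two versions, with $\hat\mu:=-\hat L''(S)$ equal to $16$ and to $0.1$. They can be chosen to agree outside an arbitrarily short arc around $S$ and to be arbitrarily $C^1$-close. Let $h_0$ be a smooth function with values in $[\frac12,2]$, equal to $\frac12$ at $S$ and to $2$ outside a short arc around $S$.

Write $y=(\sqrt{1-|\zeta|^2}\,e^{\mathrm i\vartheta},\zeta)$ with $\zeta\in\mathbb R^{d-2}$. Let $\chi(|\zeta|)\in[0,1]$ be a smooth cutoff, equal to $1$ for $|\zeta|\le\frac12$ and to $0$ for $|\zeta|\ge\frac34$. Put
$$L=s\big(\chi\hat L(\vartheta)+P|\zeta|^2\big).$$
Let $(f_1,f_2)(\vartheta)$ be a smooth closed plane curve with squared speed $h_0-(d-2)\nu^2$. The $K=4d$ batch losses are $L\pm\sqrt{K/2}\,\varphi$, where $\varphi$ ranges over
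$$\chi f_1,\quad\chi f_2,\quad\nu\zeta_l\ \ (l\le d-2),\quad(1-\chi)y_l\ \ (l\le d).$$
Extend them by scale invariance. We choose the arc and $\nu$ small, then $P$ large, and then $s$ small.

The critical set consists of the six points on $\{\zeta=0\}$ and, when $d\ge3$, the manifold of maxima $\{|\zeta|=1\}$. The matrix $\Sigma=\sum_\varphi\nabla\varphi\nabla\varphi^\top$ is nowhere zero and is positive definite on $\Omega$. So Assumption 1.1 holds. We have $h=h_0$ on $\{\zeta=0\}$ and $h\ge2$ on $\{|\zeta|=1\}$. Thus $b_1=b_2=b_3=1$, and $\beta$ can be lowered below $1$ only at $S$.

**The barriers.** Let $H$ be the Hamiltonian (13) below. On $\{\zeta=0\}$, in the angular direction, it equals
$$-sp\hat L'+\tfrac12\big(h_0-(d-2)\nu^2\big)p^2+O(p^4).$$
Away from critical points its nonzero root is $p_*=(1+O(\nu^2+s^2))\,2s\hat L'/h_0$. The control attaining the supremum in (13) at $p_*$ stays on the circle and climbs at cost $\int p_*\,\mathrm d\vartheta$. Descending is free. In particular, $V$ is finite between the six points.

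Conversely, testing (13) with $(1-|\zeta|^2)p_*\nabla\vartheta$ gives $\ell(u)\ge(1-|\zeta|^2)(p_*\dot\vartheta)_+$ on $\{|\zeta|\le\nu\}$. By (12), leaving this region costs more than $100s$ when $P$ is large.

From now on we measure costs in units of $s$. We conclude that, between the six points, $V$ is within $0.01$ of the least total ascent of $\hat L$ along the circle, when both are truncated at $20$.

**The trees.** Every itinerary makes its first move at level $1$. So every edge leaving $1$, $2$ or $3$ has weight at least $0.99$, $1.99$ or $7.99$, respectively. Also $W_{12}\le1.01$ and $W_{32}\le8.01$. For both versions,
$$|\mathcal T_2-9|\le0.02,\qquad\mathcal T_1\ge9.98 .$$

If $\hat\mu=16$, then $\kappa_S\ge16/1.5>10$ on $(0,1]$. An itinerary from $\Gamma^1$ or $\Gamma^2$ to $\Gamma^3$ with final level $\beta$ then costs at least $10(1-\beta)+9.99\beta\ge9.99$. So $\mathcal T_3\ge10.98$, and the equilibrium concentrates on $\Gamma^2$.

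If $\hat\mu=0.1$, go from $\Gamma^2$ to $S$, wait until $\beta=0.55$, and then go back through $\Gamma^2$ and over $S'$. This gives
$$W_{23}\le2.01+\int_{0.55}^1\frac{0.1\,\mathrm d\beta}{2\beta^2-\frac12}+0.55\cdot10.01<7.62,$$
since the integral equals $0.05\log7$. So $\mathcal T_3\le W_{12}+W_{23}<8.63$, and the equilibrium concentrates on $\Gamma^3$. $\square$

In the second case, the efficient route from $\Gamma^2$ to $\Gamma^3$ begins by climbing in the opposite direction. The constant-temperature tree weights are approximately $10$, $9$ and $11$ for both families, so they cannot tell the two apart.

## 6 CONCLUSION

The lifetime of the fast equilibrium and the weights of the final equilibrium are governed by one control problem for the norm. Traveling costs $\beta V$. Lowering $\beta$ at a critical point costs $\mu/(2\beta^2-\operatorname{Tr}\Sigma)$ per unit, which is zero at minima. Our results concern exponential order in fixed dimension, with initial norm of order $(\eta/\lambda)^{1/4}$. Prefactors and uniqueness of the stationary law are not addressed.

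## A PROOFS FOR SECTION 2

*Proof of Lemma 2.1.* For (2), we have $\mathrm d(\beta^2)/\mathrm dk=\epsilon^2(2h-4\beta^2)$ with $h>0$. This gives all the claims, with existence following from the Krylov–Bogolyubov theorem.

For (1), let $g_0=\min_y\max_{\mathcal B}|\nabla L_{\mathcal B}(y)|>0$. Call a step *large* if $|g|\ge g_0$. Each step is large with conditional probability at least $1/K$. By (3),
$$\beta'^2\ge(1-4\epsilon^2)\beta^2+\epsilon^2|g|^2,\qquad\text{and}\qquad\beta'\le(1-\epsilon^2/2)\beta\ \text{ if }\beta\ge\bar\beta .$$

(a) Let $n=\lceil\epsilon^{-2}\rceil$. For $k\le n$ we have $\beta_k^2\ge e^{-5}\beta_0^2$. For each $k\ge n$, Azuma's inequality shows that, outside a negligible event, at least $n/(2K)$ of the previous $n$ steps are large. In that case, whatever the initial state,
$$\beta_k^2\ge\underline\beta^2:=e^{-5}g_0^2/(2K).$$
A union bound gives the lower bound in (a). While $\beta$ is bounded below, it grows by $O(\epsilon^2)$ per step, so it stays below $\max(\beta_0,2\bar\beta)$.

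(b) On $J'$ we have $\beta'^2=(1-4\epsilon^2)\beta^2+2\epsilon^2|g|^2+O(\epsilon^4)$, and $|g|^2$ has conditional mean $\hat h(Y)$. Solve this recursion and apply Azuma's inequality to its $O(\epsilon^{-2})$ martingale increments, each of size $O(\epsilon^2)$.

(c) We always have $\beta'\ge\beta/2$, and $\beta'\ge\epsilon g_0$ after a large step. The time since the last large step has a geometric tail. So from any initial state,
$$\limsup_k\mathbb E\big[(\log^+(1/\beta_k))^2\big]\le D\log^2\epsilon.$$
For $R\ge\max(1,2\bar\beta)$, put $\phi=\log^+(\beta/R)$. If $\beta<\bar\beta$ and $\beta'>R$, then $\beta'\le2\epsilon^2\bar\beta^2/\beta\le1/\beta$. Therefore, in all cases,
$$\phi(\beta')\le\phi(\beta)-\tfrac{\epsilon^2}2\mathbf 1_{\beta>2R}+\log^+(1/\beta)\mathbf 1_{\beta<1/R}.$$
Summing and applying the Cauchy–Schwarz inequality gives
$$\limsup_n\frac1n\sum_{k<n}\mathbb P(\beta_k>2R)\le D\epsilon^{-2}|\log\epsilon|\,\limsup_k\mathbb P(\beta_k<1/R)^{1/2}.$$
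Letting $R\to\infty$ shows that the time averages are tight. The chain is Feller, so a stationary law exists. For a fixed $R\ge1/\underline\beta$, the right side is at most $e^{-c/\epsilon^2}$. Integrating over a stationary initial state, with Fatou's lemma, completes the proof. $\square$

*Proof of Lemma 2.2.* Wherever $\ell$ is finite, $|u|^2/(2K)\le\ell(u)\le|u|^2$. For (1), these are Pinsker's inequality and the $\chi^2$ bound. Consequently, along (5),
$$\tfrac{\mathrm d}{\mathrm dt}L(\gamma)\le-\tfrac12|\nabla L|^2+D\ell(u),\tag{12}$$
where $D$ depends only on $\sigma$ and $K$.

(a) Let $x\in\Omega$. If $\sigma(x)^\top e^{tA(x)}\xi$ vanishes on an interval of $t$, then $\sigma(x)^\top$ kills each eigencomponent of $\xi$. So $\xi=0$ by Assumption 1.1(iii). Thus every Gramian $\int e^{tA}\Sigma e^{tA}\mathrm dt$ over a nondegenerate interval is positive definite.

Use the controls $u(t)=-\sigma(x)^\top e^{-(1-t)A(x)}\xi$ on $[0,1]$. Their coordinates sum to zero, so they have finite cost for small $\xi$. At $(x,0)$, the derivative of the endpoint with respect to $\xi$ is a Gramian. By the implicit function theorem and compactness of $\Omega$, any two points within a small distance $r$ of $x$ are joined in time one at cost $O(r^2)$. Any two points of $C$ are joined by $n$ such steps of size $O(1/n)$, at total cost $O(1/n)$. Take $n=\lceil r^{-2}\rceil$.

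(b) Lower semicontinuity is built into the definition. The other claims follow by concatenation, using (a) and the fact that gradient flow is free.

(c) A path leaving a small neighborhood of $\Gamma^i$ must raise $L$ by a fixed positive amount. Apply (12). $\square$

## B CONSTRUCTION OF THE TEST FUNCTION

### B.1 THE HAMILTONIAN

Define
$$H(y,p)=\sup_u\big[\langle p,f(y,u)\rangle-\ell(u)\big].\tag{13}$$
For (2), this is $-\langle p,\nabla L\rangle+\frac12\langle p,\Sigma p\rangle$. For (1), the Gibbs variational principle gives $H=\log\frac1K\sum_{\mathcal B}e^{-\langle p,\nabla L_{\mathcal B}\rangle}$, which has the same expansion up to $O(|p|^3)$. In both cases $H$ is convex in $p$ and $H(y,0)=0$.

For smooth $F$, uniformly on $M\times J$,
$$\Lambda_\epsilon F=H(y,\nabla F/\beta)+\epsilon\,\mathcal DF+O\big(\epsilon|\nabla F|+\epsilon|\nabla L|+\epsilon^2\big).\tag{14}$$
For (2), this holds with no error term. For (1), equation (3) gives $Y'=\exp_y(-\epsilon g/\beta+O(\epsilon^3))$, and so
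$$\frac{F(Z')-F(z)}\epsilon=-\frac{\langle\nabla F,g\rangle}\beta+\epsilon\Big[\frac{\nabla^2F(g,g)}{2\beta^2}+\frac{|g|^2-2\beta^2}\beta\partial_\beta F\Big]+O(\epsilon^2).$$
The coefficient of $\epsilon$ in $\Lambda_\epsilon F$ is the mean of the bracket under the batch law tilted by $e^{-\langle\nabla F,g\rangle/\beta}$. This law is within $O(|\nabla F|)$ of the uniform law. Since $\mathbb E\,gg^\top=\Sigma+\nabla L\nabla L^\top$, (14) follows.

### B.2 LIPSCHITZ SUBSOLUTIONS

**Lemma B.1.** *Given $a_*<\infty$ and a small $r$, there are Lipschitz functions $\phi_C:M\to[0,a_*]$, constant on the open $r$-neighborhood of every component, such that $H(y,\nabla\phi_C)\le0$ almost everywhere and*
$$\min\Big\{a_*,\inf_{\operatorname{dist}(y',y)\le r}V(C,y')\Big\}-Dr^2\le\phi_C(y)\le V(C,y).$$
*Here $D$ does not depend on $r$.*

*Proof.* Relax (5) to $\dot\gamma=f(\gamma,u)+v$, where $v$ is any tangent vector. Charge the running cost $\ell(u)+n|v|\mathbf 1_{\varrho(\gamma)\ge r}$, with $n\ge1$ large. Let $\phi_C(y)$ be the infimum of the cost of reaching $y$ from $C$, truncated at $a_*$.

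Moving quickly along geodesics shows that $\phi_C$ is $n$-Lipschitz. It is constant on each open $r$-neighborhood, because motion there is free. By continuity, $\phi_C\le V(C,\cdot)$. Running a constant control for a short time gives $\langle\nabla\phi_C,f(y,u)\rangle\le\ell(u)$ wherever $\phi_C$ is differentiable. This says that $H(y,\nabla\phi_C)\le0$.

For the lower bound, take a relaxed path from $C$ to $y$ of cost $a<a_*$. Call the closed $r$-neighborhoods of the components *tubes*. Keep the arc from the last visit to the tube of $C$ until the next visit to any tube. Then skip to the last visit to that new tube, and repeat until the path ends. This keeps at most one arc per component, and all kept arcs lie in $\{\varrho\ge r\}$.

On each kept arc, $\int|v|\le a_*/n$ and $\int|u|^2\le2Ka_*$. Inequality (12) holds with the extra term $D|v|$. So the duration of the arc is bounded in terms of $r$ and $a_*$, independently of $n$. For large $n$, Gronwall's inequality shows that deleting $v$ moves the endpoint of the arc by at most $r$.

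Reconnect the modified arcs using Lemma 2.2(a). The resulting solution of (5) goes from $C$ to within $r$ of $y$, at cost at most $a+Dr^2$. $\square$

### B.3 A CORRECTOR AT THE SADDLES

**Lemma B.2.** *There is a smooth function $q\ge0$ near $\Omega$ with $H(y,-\nabla q)=O(\varrho^3)$, such that on $\Omega$*
$$q=0,\qquad\nabla q=0,\qquad\operatorname{Tr}(\Sigma\nabla^2q)=2\mu .$$

*Proof.* For $x\in\Omega$, let $\Pi$ be the orthogonal projection onto the negative spectral subspace of $A(x)$. It is smooth along each component, by Assumption 1.1(ii). The operator
$$\Xi=\int_0^\infty e^{tA}\Pi\Sigma\Pi e^{tA}\,\mathrm dt$$
is positive definite on the range of $\Pi$, and it solves $A\Xi+\Xi A=-\Pi\Sigma\Pi$. Let $Q$ be its inverse on that range, extended by zero. Then
$$AQ+QA+Q\Sigma Q=0,\qquad\operatorname{Tr}(\Sigma Q)=-2\operatorname{Tr}(A\Pi)=2\mu .$$

For $y=\exp_x\xi$ with $\xi$ small and normal to $\Omega$, set $q(y)=\frac12\langle Q(x)\xi,\xi\rangle$. Since $Q$ kills $T_x\Omega$, we have $\nabla^2q=Q$ on $\Omega$. In normal coordinates, $\nabla q=Q\xi+O(|\xi|^2)$ and $\nabla L=A\xi+O(|\xi|^2)$. Hence
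$$H(y,-\nabla q)=\tfrac12\langle(AQ+QA+Q\Sigma Q)\xi,\xi\rangle+O(|\xi|^3)=O(|\xi|^3).\qquad\square$$

### B.4 PROOF OF PROPOSITION 3.1

Assumption 1.1(ii) gives $|\nabla L|\ge c\varrho$. So we can fix $s,c_0>0$ with $H(y,s\nabla L)\le-c_0\varrho^2$ on $M$. We will choose, in this order, a large $a_*$, a small $\alpha>0$, a small $r$, and finally a small mollification width and a small $\rho>0$.

*Step 1: extension.* Put
$$F_1(y,\beta)=\min_C\big[w_C(\beta)/\beta+\phi_C(y)\big].$$
Take $a_*$ large and $r$ small. By (9), the fact that $\theta<1$, and lower semicontinuity of $V$, Lemma B.1 gives $w_{C'}-w_C\le\beta\phi_C(C')$ near $J$. So $\beta F_1=w_{C'}$ on the $r$-neighborhood of each $C'$.

Lemma B.1 and compactness of $\mathcal A$ also give $\beta F_1\ge a'$ on $\mathcal A\times J$, for a fixed $a'>a$. By Lemma 2.2(a), $\beta F_1$ satisfies (i) with $\delta=0$. Moreover, $F_1$ is bounded independently of $r$, and for each $\beta$ we have $H(y,\nabla F_1)\le0$ for almost every $y$.

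*Step 2: smoothing.* Let $F_2(y,\beta)$ be the average of $F_1(\Theta y,t\beta)$ against a smooth probability density on $SO(d)\times(0,\infty)$ supported near the identity. Then $F_2$ is smooth. Within distance $r/2$ of $C$, $\beta F_2$ equals a function $\tilde w_C(\beta)$ of $\beta$ alone.

As the support shrinks, $F_2\to F_1$ uniformly and $\tilde w_C\to w_C$ in $C^1(J)$. Jensen's inequality and uniform continuity of $H$ on bounded sets give $H(y,\nabla F_2)\le o(1)$ uniformly.

*Step 3: correction.* Let $\chi\in[0,1]$ be a smooth cutoff, equal to $1$ on $\{\varrho\le r/4\}$ and to $0$ on $\{\varrho\ge r/2\}$. Put $F_3=\rho\chi e^{-q/\rho}$, so that
$$\nabla F_3=-\chi e^{-q/\rho}\nabla q+\rho e^{-q/\rho}\nabla\chi .$$
By convexity and Lemma B.2, the value of $H$ at the first term is at most $D\varrho^3$, with $D$ independent of $r$ and $\rho$. The second term vanishes on $\{\varrho\le r/4\}$ and tends to zero uniformly with $\rho$.

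Choose $r$ with $Dr\le\alpha c_0/4$. Then choose $\rho$ and the mollification width so small that
$$H(y,\nabla F_2+\nabla F_3)\le\tfrac12\alpha c_0\varrho^2\quad\text{on }M\times J .$$
This is possible because $\nabla F_2=0$ where $\varrho\le r/2$, and $\nabla F_3=0$ where $\varrho\ge r/2$.

*Step 4: conclusion.* Define
$$F=\beta\big[(1-\alpha)(F_2+F_3)+\alpha sL\big].$$
Our choices make $F$ as close to $\beta F_1$ as we wish, which gives (i) and (ii). By convexity, $H(y,\nabla F/\beta)\le-\frac12\alpha c_0\varrho^2$.

On $C$ we have $\nabla F=0$, $F_3=\rho$ and $\nabla^2F_3=-\nabla^2q$. Therefore, on $C$,
$$\mathcal DF=(1-\alpha)\frac{(h-2\beta^2)(\tilde w_C'+\rho)-\mu}{\beta}+\alpha s\,\mathcal D(\beta L)\le\frac{(h-2\beta^2)w_C'-\mu}{\beta}+\frac\delta2 .$$
The function $F$ is now fixed, so $|\nabla F|$, $|\nabla L|$ and $|\mathcal DF(y,\beta)-\mathcal DF(\bar y,\beta)|$ are all $O(\varrho)$. Insert these bounds into (14), and use $D\epsilon\varrho\le\frac14\alpha c_0\varrho^2+O(\epsilon^2)$. This proves (iii). $\square$

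## C TRAVELING AND WAITING

*Proof of Lemma 4.1.* Put $\Delta=\epsilon/\beta$. Extend the control $u$ by zero, let $\gamma$ be its trajectory, and let $n$ be its duration divided by $\Delta$, rounded up. During $n$ steps, $\beta$ changes by $O(\epsilon)$.

Define a new law $\mathbb Q$. For (2), add the drift $u(k\Delta)$ to the Brownian motion. For (1), draw the $k$-th batch with probabilities $1/K+\bar u_k/\sqrt K$, where $\bar u_k$ is the mean of $u$ over $[k\Delta,(k+1)\Delta]$. By Girsanov's theorem or by Jensen's inequality, respectively,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le a/\Delta=\beta a/\epsilon .$$

Under $\mathbb Q$, the drift of $Y$ per step is $\Delta f(Y,u)+O(\epsilon^2(1+|u|))$, with $\bar u_k$ in place of $u$ for (1). Its martingale part has variance $O(\epsilon^2)$ per step. The map $f$ is affine in $u$, and $\int(1+|u|)$ is bounded in terms of $S$. So the inequalities of Doob and Gronwall give
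$$\mathbb E_{\mathbb Q}\sup_{k\le n}|Y_k-\gamma(k\Delta)|^2\le D\epsilon.\tag{15}$$
The event $\mathcal E=\{|Y_n-x|\le R\sqrt\epsilon\}$ thus has $\mathbb Q(\mathcal E)\ge1-D/R^2$. For large $R$, the lemma follows from the entropy inequality
$$\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2.\qquad\square$$

*Proof of Lemma 4.2.* We first treat one block of $n=\lceil S/\epsilon\rceil$ steps, where $S$ is a large fixed integer. Start from $|Y_0-x|\le R\sqrt\epsilon$ and $\beta\in J'$.

Along any sequence of convergent rescaled initial data, the process $\epsilon^{-1/2}(Y_{s/\epsilon}-x)$ converges in law, on $0\le s\le S+1$, to the solution in $T_xM$ of
$$\mathrm d\xi=-\beta^{-1}A(x)\xi\,\mathrm ds-\beta^{-1}\sigma(x)\,\mathrm dB_s .$$
Indeed, by (3) and (4), its drift and covariance converge locally uniformly to those of this linear equation, its jumps are $O(\sqrt\epsilon)$, and $\beta$ moves by $O(\epsilon)$. These are the hypotheses of the diffusion approximation theorems in Stroock & Varadhan (1979, Chapter 11).

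The Gaussian vector $\xi_S$ has mean $e^{-SA/\beta}\xi_0$ and covariance $\sum_{l=0}^{S-1}e^{-lA/\beta}\Xi_1e^{-lA/\beta}$. Here $\Xi_1$ is the covariance at time one. It is a Gramian, so it is positive definite uniformly over $\beta\in J'$. Put
$$P_S=\Big(\sum_{l=0}^{S-1}e^{-2lA/\beta}\Big)^{1/2}\succeq\mathrm{Id},\qquad\text{so that}\qquad\det P_S\le S^{d/2}e^{\mu(x)S/\beta}.$$
The vector $P_S^{-1}\xi_S$ has bounded mean, and its covariance is bounded above and below independently of $S$. Its density is therefore bounded below on the ball of radius $R$. The image of that ball under $P_S^{-1}$ lies inside the ball, so
$$\mathbb P(|\xi_S|<R)\ge c\,S^{-d/2}e^{-\mu(x)S/\beta}.$$

Call a block *good* if $|Y-x|\le\epsilon^{1/4}$ throughout and $|Y-x|\le R\sqrt\epsilon$ at its end. The first condition holds with probability tending to one. Given $\delta'>0$, fix $S$ large. By compactness of the initial data, for small $\epsilon$ a block is good with probability at least $e^{-(\mu(x)/\beta+\delta')S}$, uniformly over those data.

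Now take $n'=\lceil t/(n\epsilon^2)\rceil$ consecutive blocks, and consider
$$\mathcal M=\prod_{l<n'}\mathbf 1_{\{\text{block }l\text{ is good}\}}\,e^{(\mu(x)/\beta_{ln}+\delta')S}.$$
Here all factors are replaced by $1$ from the first $l$ with $\beta_{ln}\notin J'$ onward. The Markov property gives $\mathbb E\mathcal M\ge1$. Since $\mathcal M\le e^{D/\epsilon}$, the negligible events in Lemma 2.1(a) and (b) contribute $o(1)$ to this expectation.

Outside those events, $\mathcal M\ne0$ forces all blocks to be good. Because $\hat h(x)=h(x)$, Lemma 2.1(b) then makes $\beta_k$ uniformly as close to $\hat\beta(k\epsilon^2)$ as we wish. The exponent in $\mathcal M$ is then a Riemann sum, and
$$\epsilon\log\mathcal M\le\int_0^t\frac{\mu(x)}{\hat\beta(s)}\,\mathrm ds+\delta'(T+1).$$
Taking $\delta'<\delta/(T+1)$ proves the lemma. $\square$
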